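\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\widetilde O}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}

\title{Block encoding at the cost of a matrix--vector product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a fast algorithm for multiplying a matrix by a vector yields a block encoding with nearly optimal subnormalization and, up to logarithmic factors, the same cost. Let $A$ be an $N\times N$ matrix with $\norm A_2\le1$. From any circuit of size $T\ge N$ and depth $D$ that computes $x\mapsto Ax$ to accuracy $(\delta\eps/N)^{c}$, with $c$ an absolute constant, we build a $(1+\delta,m,\eps)$-block encoding of $A$. Its size and ancilla count $m$ are $\Ot(T/\sqrt\delta)$ and its depth is $\Ot(D/\sqrt\delta)$, where $\Ot$ hides powers of $\log(N/\delta\eps)$. The algorithm is used as a black box, and no product with the transpose is needed. For fixed $\delta$, sparse, quasiseparable, HODLR and Toeplitz-like matrices are thereby encoded in polylogarithmic depth, with a gate count that matches their number of parameters up to logarithmic factors. This is optimal in the worst case. For sparse and block low-rank matrices, a second, sequential construction reaches the same size with logarithmically many ancillas.
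\end{abstract}

\section{Introduction}\label{sec:intro}

A quantum linear algebra algorithm receives its matrix $A$ as the corner of a unitary, divided by a factor $\alpha\ge\norm A_2$. Its running time is typically proportional to $\alpha$ times the cost of that unitary~\cite{GSLW}. The best value $\alpha=\norm A_2$ can always be attained, but a general matrix then needs about $N^2$ gates~\cite{survey}. Cheaper circuits have been found one structure at a time, for sparse matrices~\cite{Camps}, displacement structure~\cite{Wan}, and hierarchical matrices~\cite{NKL,TL}. In these circuits $\alpha$ is usually a sum of absolute values or a product of norms of factors, and it can be much larger than $\norm A_2$.

Antonioli, Del Corso and Van Beeumen~\cite{ADV} read a general principle in this literature: the number of parameters of a matrix should determine its quantum cost, as it determines its classical cost. They encode a one-pair semiseparable matrix from its generators $u,v$ with $\alpha=2\sqrt N\norm u_2\norm v_2$. They leave open the removal of the factor $\sqrt N$ and the extension to matrices without generators and to hierarchical formats. Behind these problems lies a question that mentions no particular class.

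\begin{quote}
Does every fast classical algorithm for $x\mapsto Ax$ give a block encoding of $A$ that is about as fast and has $\alpha$ close to $\norm A_2$?
\end{quote}

The obstacle is cancellation. A classical algorithm may form intermediate quantities much larger than its output. When it is translated step by step into sums and products of block encodings, the subnormalizations add and multiply and never cancel. The loss is polynomial already for a sparse matrix with $d$ entries per row. There $\alpha$ can be $\sqrt d\,\norm A_2$, and amplification repeats the whole circuit about $\sqrt d$ times.

We answer the question affirmatively, up to logarithmic factors. We count every gate, including those that load the entries of $A$, and we assume no quantum memory.

\begin{itemize}
\item Theorem~\ref{thm:main} converts any circuit that computes $x\mapsto Ax$ to inverse-polynomial accuracy into a block encoding with $\alpha=(1+\delta)\norm A_2$. It calls the circuit $O(\delta^{-1/2}\log(N/\delta\eps))$ times and adds nearly linear work. The circuit may be nonlinear, randomized or quantum. The number of ancillas can be as large as the number of gates.
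\item Theorem~\ref{thm:sweep} treats sums of matrices with few ancillas. It replaces the sum of the norms of the terms, up to logarithmic factors, by the larger of the norm of the sum and a square function. As a result, sparse and block low-rank matrices can be encoded with $\alpha=(1+\delta)\norm A_2$, nearly optimal size for fixed $\delta$, and logarithmically many ancillas. These circuits are sequential.
\item Section~\ref{sec:lower} shows that the resulting sizes are optimal up to logarithmic factors for the standard structured classes. It also shows that a black-box conversion cannot do without inverse-polynomial accuracy.
\end{itemize}

The circuits of Theorem~\ref{thm:main} have at least $N$ gates. They do not compete with circuits of polylogarithmic size for matrices given by a closed formula, and we make no claim in the model of~\cite{ADV} where only state preparations for $u$ and $v$ are available.

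Several ingredients are borrowed. We store a vector as one excitation shared among many oscillators, as in linear optics~\cite{CAK}. The factorization of a rotation into three shears is Paeth's~\cite{Paeth}. Rounded shears appear in integer wavelet transforms~\cite{CDSY} and in the preparation of Gaussian states~\cite{KW}. The transposed product comes from Jordan's gradient algorithm~\cite{Jordan}; see~\cite{CHL} for the analogous statement over finite fields. The closest recent work is that of Nehoran, Slote and Yuen~\cite{NSY}. As reported in~\cite{LQ}, they synthesize any unitary from three diagonal phase queries on exponentially many qubits. For unitary $A$ our construction also reduces to three such wide operations, and we claim no priority for that mechanism. What we add is the treatment of arbitrary matrices at their spectral norm, from an inexact one-sided product, together with the construction for few ancillas.

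Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:fast} defines the matrices we consider. Section~\ref{sec:blocks} develops the components that Section~\ref{sec:main} assembles into the main theorem. Section~\ref{sec:few} deals with few ancillas and Section~\ref{sec:lower} with lower bounds. Section~\ref{sec:comparison} compares the results with other encodings, and Section~\ref{sec:concl} lists what remains open.

\section{Quantum computing preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Throughout, $N=2^n\ge2$, and $\norm\cdot$ is the Euclidean, spectral or $L^2$ norm. We fix $\delta,\eps\in(0,1/2]$ and put
\[
\Lambda=\frac N{\delta\eps},\qquad L=\log_2\Lambda .
\]
The symbol $\Ot$ hides a fixed power of $L$. Matrices to be encoded are scaled so that $\norm A\le1$. In general one divides $A$ by its norm, or by a known upper bound for it.

\paragraph{Gates.}
Circuits consist of arbitrary one- and two-qubit gates, with no restriction on connectivity. The size of a circuit is its number of gates. Classical circuits are run reversibly by keeping their intermediate values. An arithmetic operation on $b$-bit numbers then costs $\poly(b)$ gates, and $k$ copies of a bit are made in depth $O(\log k)$.

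\paragraph{Block encodings.}
\begin{definition}
A unitary $U$ on $m+n$ qubits is an $(\alpha,m,\eps)$-block encoding of $A\in\C^{N\times N}$ if
\[
\norm{A-\alpha(\bra{0^m}\otimes I)\,U\,(\ket{0^m}\otimes I)}\le\eps .
\]
\end{definition}

The real form of a complex matrix $A$ is
\[
\begin{bmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{bmatrix}.
\]
It has the same norm as $A$, and it acts as $A$ when the additional qubit is in the state $(\ket0-i\ket1)/\sqrt2$. Hence a block encoding of the real form gives one of $A$. In Sections~\ref{sec:fast}--\ref{sec:main} we may therefore take $A$ real.

\section{Matrices with a fast product}\label{sec:fast}

\begin{definition}\label{def:mult}
Let $A\in\R^{N\times N}$ with $\norm A\le1$, let $0<\eta<1$, and put $b=\lceil\log_2(N/\eta)\rceil$. Consider a circuit $\mathcal M$ whose input register holds a vector $y$ of $N$ fixed-point numbers with $b$ fractional bits. The circuit leaves each basis state $\ket y$ of this register unchanged, and its other registers start at zero. We call $\mathcal M$ an \emph{$\eta$-multiplier} for $A$ if, whenever $\norm y\le1$, measuring its output register gives a vector $z$ of $O(b)$-bit numbers with
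\[
\Pr\bigl[\norm{z-Ay}>\eta\bigr]\le\eta .
\]
A multiplier for a complex matrix is a multiplier for its real form.
\end{definition}

Any deterministic, randomized or quantum algorithm with this accuracy becomes a multiplier once it works on a copy of its input. The output need not be a linear function of $y$. We use two elementary properties.

\begin{itemize}
\item[(M1)] Let $\norm y\le R$, with $R$ a power of two. Applying $\mathcal M$ to $y/R$, rounded towards zero, and rescaling gives $Ay$ with error at most $2R\eta$, except with probability $\eta$.
\item[(M2)] Multipliers can be composed like classical randomized subroutines, each call having its own workspace. Later steps use an output register only as a control, so the final distribution is the same as if that register had been measured. Failure probabilities add.
\end{itemize}

Most fast algorithms are \emph{linear circuits}, in which each gate forms $ax+a'x'$ from two earlier values and two constants.

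\begin{lemma}\label{lem:linear}
Suppose that $A$ is computed by a linear circuit with $T\le\Lambda^{O(1)}$ gates, depth $D$ and constants of modulus at most $2^\mu$, where $D,\mu\le L^{O(1)}$ and $\mu\ge0$. Then, for each fixed $c$, $A$ has a $\Lambda^{-c}$-multiplier of size $\Ot(T+N)$ and depth $\Ot(1)$.
\end{lemma}

\begin{proof}
The exact values in layer $t$ have modulus at most $2^{(\mu+1)t}$. Round all constants and results towards zero with $p$ fractional bits. The largest error $e_t$ in layer $t$ satisfies
\[
e_{t+1}\le2^{\mu+1}e_t+3\cdot2^{(\mu+1)t-p}.
\]
So $p=O(D(\mu+1)+L)$ suffices. Each arithmetic gate costs $\poly(p)$, and distributing the values of one layer takes depth $O(\log T)$.
\end{proof}

The lemma applies to the following classes, each with a parameter count $s$.

\begin{enumerate}
\item[(a)] \emph{Sparse matrices} with a given pattern of $s\ge N$ entries. The row sums are formed by binary trees.
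\item[(b)] \emph{HODLR matrices} of rank $r\le N$, with $s=Nr$. Here every off-diagonal block in the recursive bisection of the index set has rank at most $r$. The class contains the quasiseparable matrices of order $r$ and the HSS matrices of rank $r$ on the same tree. For $r=1$ it contains all semiseparable matrices, whether or not they have generators. Singular value decompositions of the blocks give a linear circuit of size $O(Nr\log N)$ and depth $O(\log N)$, with constants of modulus at most one.
\item[(c)] \emph{Toeplitz-like matrices} of displacement rank $r\le N$, with $s=Nr$. Here $A-ZAZ^T=\sum_{k=1}^rg_kh_k^T$, where $Z$ is the nilpotent lower shift, and we may take $\norm{g_k},\norm{h_k}\le\sqrt2$. Then $A=\sum_kT(g_k)T(h_k)^T$, where $T(g)$ is the lower triangular Toeplitz matrix with first column $g$~\cite{KKM}. Fast Fourier transforms give size $O(Nr\log N)$, depth $O(\log N)$ and constants $O(\sqrt N)$.
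\end{enumerate}

\section{Building blocks}\label{sec:blocks}

\subsection{Using a multiplier coherently}

A multiplier leaves garbage and its output may be random. The next identity says that this does no harm if the operation controlled by the output is insensitive to small errors.

\begin{lemma}\label{lem:use}
Let $V_{y,z}$ be unitaries on a further Hilbert space. Let $\mathcal V$ run $\mathcal M$, apply $V_{y,z}$ controlled on the input and output registers, and run $\mathcal M^{-1}$. For any vectors $\phi_y,\phi_y'$,
\[
\Bigl\lVert\mathcal V\sum_y\ket y\ket0\phi_y-\sum_y\ket y\ket0\phi'_y\Bigr\rVert^2
=\sum_y\E_{z}\norm{V_{y,z}\phi_y-\phi'_y}^2 ,
\]
where $z$ has the output distribution of $\mathcal M$ on input $y$.
\end{lemma}

\begin{proof}
Write $\mathcal M\ket y\ket0=\ket y\sum_z\ket z g_{y,z}$, so that $\norm{g_{y,z}}^2$ is the probability of $z$. Applying $\mathcal M$ to the vector on the left gives the orthogonal sum $\sum_{y,z}\ket y\ket z g_{y,z}\otimes(V_{y,z}\phi_y-\phi_y')$.
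\end{proof}

\subsection{The transposed product}

\begin{lemma}\label{lem:transpose}
An $\eta$-multiplier for $A$ gives an $O(N\eta^{1/3})$-multiplier for $A^T$. The latter calls the former and its inverse once each, and uses $N\poly(b)$ further gates in depth $\poly(b)$.
\end{lemma}

\begin{proof}
We may assume that $N\eta^{1/3}$ is small. Let $\norm x\le1$ be the input and put $w=A^Tx$. Let $Q$ be a power of two within a factor two of $\eta^{-2/3}$, and prepare the uniform superposition of all $k\in\{0,\dots,Q-1\}^N$.

By (M1), compute $z$ with $\norm{z-Ak}=O(Q\sqrt N\eta)$, except with probability $\eta$. Apply the phase $\exp(2\pi i\,x^Tz/4)$ and uncompute $z$. The phase is a product of controlled phases between the bits of $x_j$ and those of $z_j$, so the coordinates are handled in parallel. By Lemma~\ref{lem:use}, the state is within $O(Q\sqrt N\eta+\sqrt\eta)$ of
\[
\bigotimes_{j}\frac1{\sqrt Q}\sum_{k_j=0}^{Q-1}e^{2\pi ik_jw_j/4}\ket{k_j}.
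\]
Apply the inverse Fourier transform to each factor. By the tail bound for phase estimation~\cite[Section~5.2.1]{NC}, this determines $w_j/4$ modulo $1$ to within $Q^{-1/2}$, except with probability $O(Q^{-1/2})$. There is no ambiguity because $|w_j|\le1$. The total error is $O(\sqrt{N/Q})$, and the total failure probability is $O(NQ^{-1/2}+Q\sqrt N\eta+\sqrt\eta)$. Both are $O(N\eta^{1/3})$.
\end{proof}

\subsection{A dilation made of three shears}

Put $G=A/(1+\delta)$ and $B=G\bigl(I+(I-G^TG)^{1/2}\bigr)^{-1}$, and define
\[
S_1=\begin{bmatrix}I&B\\0&I\end{bmatrix},\qquad
S_2=\begin{bmatrix}I&0\\-G^T&I\end{bmatrix},\qquad
W=\begin{bmatrix}(I-GG^T)^{1/2}&G\\-G^T&(I-G^TG)^{1/2}\end{bmatrix}.
\]

\begin{lemma}\label{lem:shears}
The matrix $W$ is orthogonal, $\norm B\le1$, and $W=S_1S_2S_1$.
\end{lemma}

\begin{proof}
The singular value decomposition of $G$ reduces all three claims to the scalar case. There $G=\sin\vartheta$ and $B=\tan(\vartheta/2)$, with $0\le\vartheta<\pi/2$. The product has diagonal entries $1-BG=\cos\vartheta$, upper right entry $B(2-BG)=\sin\vartheta$, and lower left entry $-\sin\vartheta$.
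\end{proof}

\begin{lemma}\label{lem:B}
Suppose that $\eta_1$-multipliers for $A$ and $A^T$ are given, and let $d\ge1$. With $d$ calls to them we obtain a multiplier for $B$ of accuracy
\[
O\bigl(d^3\eta_1+\delta^{-1/2}(1+\sqrt\delta)^{-d}\bigr).
\]
The remaining work is $O(d)$ coordinatewise operations on vectors of $O(\log(N/\eta_1))$-bit numbers.
\end{lemma}

\begin{proof}
We may assume that $d^3\eta_1$ is small. Let
\[
\mathcal A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad
\beta(t)=\frac{t/(1+\delta)}{1+\sqrt{1-t^2/(1+\delta)^2}} .
\]
Since $\beta$ is odd, $\beta(\mathcal A)$ maps $(0,y)$ to $(By,0)$. On the disc $|t|<1+\delta$ the function $\beta$ is analytic and bounded by one, because the square root has positive real part. This disc contains the open Bernstein ellipse with parameter $1+\sqrt\delta$. Hence the Chebyshev coefficients of $\beta$ satisfy $|a_k|\le2(1+\sqrt\delta)^{-k}$~\cite[Theorem~8.1]{Tref}. Truncating the series at degree $d$ causes an error of at most $2\delta^{-1/2}(1+\sqrt\delta)^{-d}$.

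Compute
\[
w_0=(0,y),\qquad w_1=\mathcal Aw_0,\qquad w_{k+1}=2\mathcal Aw_k-w_{k-1},
\]
and return the first half of $\sum_{k\le d}a_kw_k$. One half of each $w_k$ is zero, so each step needs one product with $A$ or $A^T$.

An error committed at one step is multiplied, $j$ steps later, by the Chebyshev polynomial of the second kind $U_j(\mathcal A)$, whose norm is at most $j+1$. Suppose that no call fails. By induction and (M1), the computed $w_k$ has error $O(k^2\eta_1)$ and norm at most $2$. The returned vector therefore differs from the truncated series by $O(d^3\eta_1)$. By (M2), some call fails with probability at most $d\eta_1$.
\end{proof}

\subsection{The oscillator encoding}

Let $M=2N$, $\gamma_0(t)=\pi^{-1/4}e^{-t^2/2}$ and $\gamma_1(t)=\sqrt2\,t\gamma_0(t)$. For $c\in\C^M$ define
\[
\Psi_c(w)=\sqrt2\,(c^Tw)\,\pi^{-M/4}e^{-|w|^2/2},\qquad w\in\R^M,
\]
where $|w|$ is the Euclidean length. For the $j$th basis vector, $\Psi_c$ is the product of $\gamma_1(w_j)$ and the functions $\gamma_0(w_i)$ with $i\ne j$. The map $c\mapsto\Psi_c$ is an isometry into $L^2(\R^M)$. For a unit vector $c$ and an orthogonal matrix $W$, Gaussian integration and a change of variables give
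\begin{equation}\label{eq:psi}
\norm{\nabla\Psi_c}^2=\bigl\lVert\,|w|\Psi_c\bigr\rVert^2=N+1,\qquad
\Psi_c\circ W^{-1}=\Psi_{Wc}.
\end{equation}

Let $R$ be a power of two and $h=1/R$. Divide $[-R,R)$ into $q=2R^2$ cells of length $h$. Each of the $M$ coordinates gets a register that holds the number of a cell. Let $\iota$ be the isometry that sends a basis state of these registers to the normalized indicator function of the corresponding cube. It acts as the identity on work qubits.

\begin{lemma}\label{lem:encode}
There is a circuit $\mathcal E$ of size $N\poly(\log NR)$ and depth $\poly(\log NR)$ such that, for every unit vector $c\in\C^M$ stored in $n+1$ qubits,
\[
\norm{\iota\,\mathcal E(c\otimes\ket0)-\Psi_c\otimes\ket0}=O(N^{3/2}/R).
\]
\end{lemma}

\begin{proof}
First convert the index $j$ to unary. Copy it $M$ times, compare the $i$th copy with $i$ to set a flag $f_i=[i=j]$, and undo the copies. Each bit of $j$ is a parity of flags, so the index can be erased using parity trees. This takes $N\poly(n)$ gates and depth $\poly(n)$.

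Now treat the coordinates in parallel. Controlled on the value $f$ of the flag, prepare the normalized state with amplitudes proportional to
\[
\Bigl(\int_{hk}^{h(k+1)}\gamma_f^2\Bigr)^{1/2},\qquad 0\le k<q/2 .
\]
The method of Grover and Rudolph~\cite{GR} does this with error $O(1/R)$ and $\poly(\log R)$ gates. It only needs the partial sums of the squared amplitudes, and these are given by the error function. To make the computed partial sums increasing, evaluate them to accuracy $\zeta=q^{-4}$ and add $3\zeta k$ to the $k$th. This changes the state by $O(\sqrt{q\zeta})$.

Next apply a Hadamard gate to the flag and read the flag as a sign. This replaces $\ket k$ by $(\ket k+(-1)^f\ket{-1-k})/\sqrt2$. Up to normalization, the resulting step function equals, on each cell, the root mean square of $\gamma_f$ on that cell, with the sign of $\gamma_f$. That value lies between the minimum and the maximum of $\gamma_f$ on the cell. So the $L^2$ error on $[-R,R)$ is at most $h\norm{\gamma_f'}$. The part of $\gamma_f$ outside this interval has norm $O(1/R)$.

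Each factor thus has error $O(1/R)$, and each basis vector $c$ has error $O(M/R)$. The claim follows from $\sum_j|c_j|\le\sqrt M$.
\end{proof}

\subsection{A shear on the grid}

Write $w=(x,y)$ with $x,y\in\R^N$. Let $B$ be any real matrix with $\norm B\le1$ that has an $\eta_2$-multiplier, and put $S(x,y)=(x+By,y)$.

The circuit $\mathcal S$ acts as follows. From the corner of the cube that contains $y$ it computes an approximation $z$ of $By$, using (M1) with radius $R$, and rounds it to $h\mathbb Z^N$. It adds $z/h$ to the $x$ registers modulo $q$. Then it uncomputes $z$. Put
\[
\theta=2R\eta_2+2\sqrt N/R
\]
and assume $\theta\le R/4$. If $|y|\le R/4$, then $\norm{z-By}\le\theta$ except with probability $\eta_2$.

For the analysis we identify $L^2([-R,R)^M)$ with $\C^{q^M}\otimes L^2([0,h)^M)$. We let $\widehat{\mathcal S}$ act as $\mathcal S\otimes I$ on this space and as the identity on functions supported outside the box. Then $\widehat{\mathcal S}$ is unitary and $\widehat{\mathcal S}\iota=\iota\mathcal S$.

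\begin{lemma}\label{lem:grid}
If $\norm f=1$, $\norm{\nabla f}\le K$ and $\norm{\,|w|f}\le K$, then
\[
\norm{\widehat{\mathcal S}(f\otimes\ket0)-(f\circ S^{-1})\otimes\ket0}\le K\theta+16K/R+2\sqrt{\eta_2}.
\]
The same holds with the roles of $x$ and $y$ exchanged.
\end{lemma}

\begin{proof}
Write $f=f_{\rm in}+f_{\rm out}$, where $f_{\rm in}$ is the restriction of $f$ to $|w|\le R/4$. Then $\norm{f_{\rm out}}\le4K/R$. Both operators being compared are isometries, so replacing $f$ by $f_{\rm in}$ costs at most $2\norm{f_{\rm out}}$.

Apply Lemma~\ref{lem:use}, with the sum over $y$ replaced by an integral, to
\[
\phi_y=f_{\rm in}(\cdot,y),\qquad \phi'_y=f_{\rm in}(\cdot-By,y).
\]
Here $V_{y,z}$ is cyclic translation by $z$. If $\norm{z-By}\le\theta$, no point of the support of $\phi_y$ leaves the box, so $V_{y,z}\phi_y=f_{\rm in}(\cdot-z,y)$. Translating a function by a vector of length $\theta$ changes it by at most $\theta$ times the norm of its gradient. We apply this to $f=f_{\rm in}+f_{\rm out}$ and get
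\[
\norm{V_{y,z}\phi_y-\phi_y'}\le\theta\norm{\nabla_xf(\cdot,y)}+2\norm{f_{\rm out}(\cdot,y)} .
\]
The other values of $z$ have probability at most $\eta_2$, and for them the left side is at most $2\norm{\phi_y}$. By Minkowski's inequality, the error on $f_{\rm in}$ is at most $K\theta+2\norm{f_{\rm out}}+2\sqrt{\eta_2}$.
\end{proof}

\section{Block encoding from a matrix--vector product}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $A\in\C^{N\times N}$ with $\norm A\le1$, and let $\mathcal M$ be a $\Lambda^{-c_0}$-multiplier for $A$ of size $T$ and depth $D\ge1$. Then $A$ has a $(1+\delta,m,\eps)$-block encoding that calls $\mathcal M$ and $\mathcal M^{-1}$ a total of $O(\delta^{-1/2}L)$ times. Its other gates do not depend on $A$. It has
\[
\text{size and ancilla count }\ \Ot\bigl(\delta^{-1/2}(T+N)\bigr),\qquad
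\text{depth }\ \Ot\bigl(\delta^{-1/2}D\bigr).
\]
\end{theorem}

\subsection{Idea of the construction}

The usual constructions perform the arithmetic of the classical algorithm on amplitudes. Every step that lengthens a vector then has to be scaled down. We perform the arithmetic on the labels of basis states. A shear $x\mapsto x+By$ permutes the labels, so it is unitary however large the numbers inside the algorithm become.

The function $\Psi_c$ connects the two descriptions. An orthogonal change of its argument preserves the Gaussian and applies the same matrix to the amplitudes $c$. A single shear does not preserve the Gaussian, but the product of the three shears of Lemma~\ref{lem:shears} does.

\subsection{Assembly and proof of Theorem~\ref{thm:main}}

\begin{proof}
We may take $A$ real. Let $R$ be the least power of two that is at least $C_1N^{3/2}/\eps$, and put $\eta_2=\eps^2/(C_2N^2)$. The constants $C_1$ and $C_2$ are chosen below.

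\paragraph{The multipliers.}
Lemma~\ref{lem:transpose} gives multipliers for $A$ and $A^T$ of accuracy $\eta_1=O(N\Lambda^{-c_0/3})$. Choose $d=O(\delta^{-1/2}L)$ so that the second term in Lemma~\ref{lem:B} is a small multiple of $\eta_2$. Since $d=O(\Lambda^2)$, a large enough absolute $c_0$ does the same for the first term. We obtain $\eta_2$-multipliers for $B$ and for $-G^T$. Let $\mathcal S_1$ and $\mathcal S_2$ be the corresponding grid circuits for $S_1$ and $S_2$, and define
\[
U=\mathcal E^{-1}\mathcal S_1\mathcal S_2\mathcal S_1\mathcal E .
\]

\paragraph{The error.}
Fix a unit vector $c\in\C^{2N}$ and put
\[
f_0=\Psi_c,\qquad f_1=f_0\circ S_1^{-1},\qquad f_2=f_1\circ S_2^{-1},\qquad f_3=f_2\circ S_1^{-1}.
\]
The shears have determinant one, and they and their inverses have norm at most $2$. By \eqref{eq:psi}, the functions $f_0,f_1,f_2$ satisfy the hypotheses of Lemma~\ref{lem:grid} with $K=4\sqrt{N+1}$. By \eqref{eq:psi} and Lemma~\ref{lem:shears}, $f_3=\Psi_{Wc}$.

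Apply Lemma~\ref{lem:encode} to $c$ and to $Wc$, and apply Lemma~\ref{lem:grid} three times. All operators involved are isometries, so the errors add:
\begin{align*}
\norm{U(c\otimes\ket0)-Wc\otimes\ket0}
&=\bigl\lVert\widehat{\mathcal S}_1\widehat{\mathcal S}_2\widehat{\mathcal S}_1\,\iota\,\mathcal E(c\otimes\ket0)-\iota\,\mathcal E(Wc\otimes\ket0)\bigr\rVert\\
&=O\bigl(N^{3/2}/R+\sqrt N\,R\,\eta_2+\sqrt{\eta_2}\bigr)\\
&=O\bigl(1/C_1+C_1/C_2+1/\sqrt{C_2}\bigr)\,\eps .
\end{align*}
Choose $C_1$ large and then $C_2$ large. The error is then at most $\eps/2$, and $\theta\le R/4$ as required.

\paragraph{The encoded block.}
The upper right block of $W$ is $A/(1+\delta)$. Precede $U$ by a NOT gate on the leading index qubit, and count that qubit as an ancilla. The result is a block encoding of $A$ with subnormalization $1+\delta$ and error at most $(1+\delta)\eps/2\le\eps$.

\paragraph{The cost.}
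All numbers have $O(L)$ bits. The circuit contains $O(d)$ calls to $\mathcal M^{\pm1}$ and $O(d)$ further stages, each of size $\Ot(N)$ and depth $\Ot(1)$. The number of qubits it touches is at most twice its size.
\end{proof}

Only one ancilla records whether $A$ was applied. All the others are workspace, returned to zero up to an error $\eps/2$.

\begin{corollary}\label{cor:classes}
Fix $\delta$. Every matrix of norm at most one in the classes \textup{(a)--(c)} of Section~\ref{sec:fast} has a $(1+\delta,\Ot(s),\eps)$-block encoding of size $\Ot(s)$ and depth $\Ot(1)$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:linear} and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:inverse}
Inversion preserves the quasiseparable order. It also preserves the displacement rank, after reversing the order of the indices~\cite{KKM}. For these two classes the corollary therefore encodes $A^{-1}$ with subnormalization $(1+\delta)\norm{A^{-1}}$, at a cost that does not depend on the condition number. The structured representation of $A^{-1}$ must first be computed classically.
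\end{remark}

\begin{remark}
Suppose that the multiplier reads an extra label $\lambda$ and multiplies by $A_\lambda$. All our estimates are uniform in $\lambda$, so the same circuit encodes $\bigoplus_\lambda A_\lambda$. Its cost depends on the size of one block, and on the number of blocks only through the multiplier.
\end{remark}

\section{The case of few ancillas}\label{sec:few}

The circuits above keep a whole classical vector in their registers. We now show that this can be avoided when the classical algorithm adds up low-rank terms. The main step applies to arbitrary sums of Hermitian matrices.

The circuit is a linear combination of product formulas~\cite{CW,LKW} in which the terms are randomly ordered~\cite{COS}. The new point is that the product stays bounded for complex times, on a disc whose radius is governed by a square function.

\begin{theorem}\label{thm:sweep}
Let $H=H_1+\dots+H_p$ be a sum of $p\ge2$ Hermitian $N\times N$ matrices, and let
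\[
\sigma\ge\max\Bigl\{\norm H,\ \Bigl\lVert\sum_eH_e^2\Bigr\rVert^{1/2}\Bigr\},\qquad\sigma>0 .
\]
There are an integer $k=O(\log(\eps^{-1}\log Np))$, real times $t_1,\dots,t_{2k}$ and coefficients $c_1,\dots,c_{2k}$, depending only on $N,p,\sigma,\eps$, such that
\[
\alpha:=\sum_j|c_j|=O(\sigma k\log p\,\log Np)
\]
and, for at least $90\%$ of the orderings of the terms,
\[
\Bigl\lVert H-\sum_{j=1}^{2k}c_j\prod_ee^{it_jH_e}\Bigr\rVert\le\eps\sigma .
\]
Hence one pass through the terms gives an $(\alpha,O(\log k),\eps\sigma)$-block encoding of $H$. In this pass each $e^{itH_e}$ is applied once, with $t$ selected by the ancilla register.
\end{theorem}

For a finite family of square matrices define the norm
\[
\norm{(X_J)}_\square=\max\Bigl\{\Bigl\lVert\sum_JX_JX_J^*\Bigr\rVert,\ \Bigl\lVert\sum_JX_J^*X_J\Bigr\rVert\Bigr\}^{1/2}.
\]
It is the larger of the norms of the block row and the block column formed by the $X_J$.

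\begin{lemma}\label{lem:square}
If the indices $J$ are divided into disjoint groups $I$, then
\[
\Bigl\lVert\Bigl(\sum_{J\in I}X_JY_J\Bigr)_I\Bigr\rVert_\square\le\norm{(X_J)}_\square\,\norm{(Y_J)}_\square .
\]
\end{lemma}

\begin{proof}
Let $\mathbf X_I$ be the block row of the $X_J$ with $J\in I$, and let $\mathbf Y_I$ be the block column of the $Y_J$ with $J\in I$. The block row of the products $\mathbf X_I\mathbf Y_I$ equals the block row of all the $X_J$ times $\operatorname{diag}(\mathbf Y_I)$. Each $\mathbf Y_I$ has norm at most $\norm{(Y_J)}_\square$. The block column is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Scale so that $\sigma=1$. In particular $\norm{H_e}\le1$ for each $e$.

\paragraph{The ordering.}
Put $\nu=\lceil\log_2(20p^2)\rceil$. Give each term an independent uniform slot in $\{0,\dots,2^\nu-1\}$. With probability at least $0.95$ the slots are distinct, and conditionally on this event they define a uniformly random ordering. For a dyadic interval $I$ of slots, let $H_I$ be the sum of the terms placed in $I$.

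Fix a length $2^\ell$ and put $\omega=2^{\ell-\nu}$. The block column of the $H_I$ with $|I|=2^\ell$ is $\sum_e\mathbf e_{I(e)}\otimes H_e$, where $I(e)$ is the interval that contains term $e$. Its mean is $\omega\mathbf 1\otimes H$, which has norm at most $\sqrt\omega\le1$. The centered summands $X_e=(\mathbf e_{I(e)}-\omega\mathbf 1)\otimes H_e$ are independent and have norm at most one. Moreover
\[
\sum_e\E X_e^*X_e=(1-\omega)\sum_eH_e^2\preceq I,\qquad
\sum_e\E X_eX_e^*=(\omega I-\omega^2\mathbf 1\mathbf 1^T)\otimes\sum_eH_e^2\preceq I .
\]
For $d_1\times d_2$ matrices with these properties, the matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp} states that
\[
\Pr\Bigl[\Bigl\lVert\sum_eX_e\Bigr\rVert\ge u\Bigr]\le(d_1+d_2)\exp\Bigl(-\frac{u^2}{2+2u/3}\Bigr).
\]
Take a union bound over $\ell$. For some $K=O(\log Np)$ with $K\ge1$, with probability at least $0.95$,
\begin{equation}\label{eq:levels}
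\norm{(H_I)_{|I|=2^\ell}}_\square\le K\qquad(0\le\ell\le\nu).
\end{equation}
Fix distinct slots for which \eqref{eq:levels} holds.

\paragraph{Complex times.}
Let $z\in\C$ with $|z|\le z_0:=1/(16K\nu)$. Let $P_I$ be the ordered product of the factors $e^{zH_e}$ with slots in $I$, and put $E_I=P_I-\mathrm{Id}$. If $J$ has halves $J'$ and $J''$, then
\[
E_J=E_{J'}+E_{J''}+E_{J'}E_{J''}.
\]
For a single term, $e^{zH_e}-\mathrm{Id}=zH_e+z^2H_e\varphi(zH_e)H_e$, where $\varphi(u)=(e^u-1-u)/u^2$ satisfies $|\varphi|\le1$ on the unit disc. Therefore
\[
E_I=zH_I+z^2\sum_{e\in I}H_e\varphi(zH_e)\,H_e+\sum_{J\subseteq I,\ |J|\ge2}E_{J'}E_{J''},
\]
where $J$ runs over dyadic intervals.

Put $\rho_\ell=\norm{(E_I)_{|I|=2^\ell}}_\square$. The families $(H_e)$ and $(H_e\varphi(zH_e))$ have $\square$-norm at most one. Apply \eqref{eq:levels} to the first term above. Apply Lemma~\ref{lem:square} to the second term, and to the third term separately for each length of $J$. This gives
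\[
\rho_\ell\le K|z|+|z|^2+\sum_{j<\ell}\rho_j^2 .
\]
By induction $\rho_\ell\le3K|z|$, because $9\nu K^2|z|^2\le K|z|$. At $\ell=\nu$ we conclude that the full product has norm at most $2$.

\paragraph{The linear term.}
The entire function $F(t)=\prod_ee^{itH_e}$ thus has norm at most $2$ on $|t|\le z_0$, and $F'(0)=iH$. By Cauchy's estimates, its Taylor polynomial of degree $k$ has error at most $2^{1-k}$ on $|t|\le z_0/2$.

The interpolation formula of M.~Riesz~\cite[Chapter~X]{Zygmund} states that every trigonometric polynomial $g$ of degree at most $k$ satisfies
\[
g'(0)=\sum_{j=1}^{2k}b_j\,g(\vartheta_j),\qquad
\vartheta_j=\frac{(2j-1)\pi}{2k},\qquad
b_j=\frac{(-1)^{j+1}}{4k\sin^2(\vartheta_j/2)},
\]
and that $\sum_j|b_j|=k$. Apply it to the Taylor polynomial evaluated at $t=(z_0/2)\sin\vartheta$. With $t_j=(z_0/2)\sin\vartheta_j$ and $c_j=-2ib_j/z_0$, we get
\[
\sum_j|c_j|=\frac{2k}{z_0},\qquad
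\Bigl\lVert H-\sum_jc_jF(t_j)\Bigr\rVert\le\frac{2k}{z_0}\,2^{1-k}.
\]
The error is at most $\eps$ for some $k=O(\log(1/z_0\eps))$.

Each $F(t_j)$ is unitary, so the standard circuit for a linear combination of unitaries applies~\cite{CW,GSLW}. The unitaries differ only in the value of $t$. Their controlled application is therefore a single pass through the terms.
\end{proof}

A \emph{cluster tree} is a rooted tree of subsets of the index set in which the root is the whole set and the children of each node partition it. Consider any partition of $A$ into blocks $A_{IJ}$, where $I$ and $J$ are nodes of cluster trees of height $O(\log N)$. The storage needed for the blocks in factored form is
\[
s=\sum_{I\times J}\operatorname{rank}(A_{IJ})\,(|I|+|J|).
\]
We put no bound on the number of blocks that share a cluster. Sparse matrices are the case of $1\times1$ blocks. The HODLR, $\mathcal H$-matrix and flat block low-rank formats are also included.

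\begin{corollary}\label{cor:few}
Every such matrix with $0<\norm A\le1$ has a $(1+\delta,O(n+\log L),\eps)$-block encoding of size $\Ot(s/\delta)$.
\end{corollary}

\begin{proof}
Take the singular value decomposition of each block. This writes $A=\sum_eA_e$ with $A_e=\sigma_eu_ev_e^*$ and at most $N^2$ terms; add a zero term if there is only one. The supports of the unit vectors $u_e,v_e$ have total size at most $s$.

Within a block, $\sum_eA_eA_e^*=A_{IJ}A_{IJ}^*$. The blocks with a given row cluster $I$ have disjoint column sets. Their total contribution is therefore at most the coordinate projector onto $I$. Clusters at the same depth are disjoint, so $\norm{\sum_eA_eA_e^*}=O(\log N)$. The same bound holds for $\sum_eA_e^*A_e$. Thus Theorem~\ref{thm:sweep} applies to
\[
H_e=\begin{bmatrix}0&A_e\\A_e^*&0\end{bmatrix}
\]
with $\sigma=O(\sqrt{\log N})$.

A unit vector with $a$ nonzero entries is prepared by $a$ two-level unitaries, hence by $O(an^2)$ gates with $O(n)$ ancillas~\cite[Section~4.5]{NC}. Let $V_e$ prepare $u_e$ or $v_e$ according to the leading qubit. Then
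\[
e^{itH_e}=V_e\exp\bigl(it\sigma_e\,X\otimes\ket{0^n}\bra{0^n}\bigr)V_e^*,
\]
where $X$ is the NOT gate. Only the middle rotation depends on $t$. A pass therefore costs $\Ot(s)$ gates. Choosing the accuracy in Theorem~\ref{thm:sweep} accordingly, we obtain an exact block encoding, with subnormalization $\alpha=\Ot(1)$, of a matrix $\widetilde A$ with $\norm{\widetilde A-A}\le\delta\eps/10$.

Finally we use uniform singular value amplification~\cite[Theorem~30]{GSLW}. It states that if $Y$ is the leading block of a unitary, $\gamma>1$ and $\norm Y\le(1-\delta')/\gamma$, then $\gamma Y$ can be encoded with error $\eps'$. The cost is one more ancilla and $O(\gamma\delta'^{-1}\log(\gamma/\eps'))$ uses of the unitary, its inverse and reflections on its ancillas. Take $Y=\widetilde A/\alpha$, $\gamma=\alpha/(1+\delta)$, $\delta'=\delta/4$ and $\eps'=\eps/2$.
\end{proof}

\begin{remark}
Let $H=\sum_ea_eP_e$ be a real combination of $p$ distinct Pauli strings on $n$ qubits. Then $\sum_eH_e^2=\norm a_2^2\,I$ and $\norm a_2\le\norm H$. Theorem~\ref{thm:sweep} therefore encodes $H$ with $O(p(n+k))$ gates and subnormalization $O(\norm H\,kn\log p)$. The usual linear combination of unitaries gives $\norm a_1$, which can be of order $\sqrt p\,\norm H$.
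\end{remark}

\section{Lower bounds}\label{sec:lower}

The first bound is the usual counting argument~\cite{Knill}. It shows that a larger subnormalization cannot reduce the size by more than logarithmic factors, as long as it stays polynomial in $N$.

\begin{proposition}\label{prop:count}
Let $\alpha\ge1$, and let $\mathcal C$ be a set of $N\times N$ matrices that contains a real linear space of dimension $s$. For some $A\in\mathcal C$ with $\norm A\le1$, every $(\alpha,m,1/8)$-block encoding of $A$ has $\Omega(s/\log\alpha N)$ gates, whatever the value of $m$.
\end{proposition}

\begin{proof}
By comparing volumes, the unit ball of the space contains $2^s$ matrices at mutual distance at least $1/2$. Suppose that each has an encoding with at most $g$ gates, where $1\le g\le s$. After relabeling, the gates act on $n+2g$ qubits.

Replace each gate by a nearest point in a $1/(16g\alpha)$-net of $U(4)$. Such a net has $(O(g\alpha))^{16}$ points. The encoding errors are now at most $3/16$, so the $2^s$ circuits remain distinct. Hence
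\[
\bigl((n+2g)^2(O(g\alpha))^{16}\bigr)^g\ge2^s .
\]
Since $g\le s\le2N^2$, the claim follows.
\end{proof}

Each of the classes (a)--(c) contains such a space, with the value of $s$ given in Section~\ref{sec:fast}. For (a) it is the class itself. For (b), take the matrices supported on the first $r$ columns. For (c), fix independent vectors $h_k$ and let the $g_k$ vary. The one-pair matrices with a fixed generator $v=(1,\dots,1)^T$ form a space of dimension $N$.

So the size in Corollary~\ref{cor:classes} is optimal up to logarithmic factors. The size of a circuit is at most its depth times its width. Hence the ancilla count in that corollary is also optimal, up to logarithmic factors, among circuits of polylogarithmic depth.

The second bound explains why Theorem~\ref{thm:main} asks for an accuracy that depends on $N$.

\begin{proposition}\label{prop:accuracy}
Consider a fixed circuit that makes $k$ calls to an oracle $\ket y\ket z\mapsto\ket y\ket{z\oplus F(y)}$. Suppose that it is an $(\alpha,m,1/4)$-block encoding of $A$ whenever $A$ is real, $\norm A\le1$, and the oracle is an $\eta$-multiplier for $A$. Then
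\[
k\ge\frac{e^{N\eta^2/4}}{4\alpha\sqrt{2N}} .
\]
In particular, polynomial $k$ and $\alpha$ require $\eta=O(\sqrt{\log N/N})$.
\end{proposition}

\begin{proof}
The function $F_0=0$ is a multiplier for the zero matrix. For a real unit vector $v$, let $F_v(y)$ be a rounding of $e_0v^Ty$ if $\norm y\le1$ and $|v^Ty|>\eta$, and zero otherwise. This is an $\eta$-multiplier for $e_0v^T$. On the input state $v$, the outputs of the circuit with $F_v$ and with $F_0$ are at distance at least $1/(2\alpha)$.

Let $W_t$ be the isometry that maps the input to the state before call $t$ when the oracle is $F_0$. Let $\Pi_v$ project onto the queries $y$ with $\norm y\le1$ and $|v^Ty|>\eta$. By the hybrid argument~\cite{BBBV}, the distance between the outputs is at most $2\sum_t\norm{\Pi_vW_tv}$.

Now choose $v$ uniformly on the sphere. For each fixed $y$ with $\norm y\le1$ we have $\Pr[|v^Ty|>\eta]\le2e^{-N\eta^2/2}$~\cite[Lemma~2.2]{Ball}. Hence
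\[
\E\norm{\Pi_vW_tv}^2\le\sum_j\E\norm{\Pi_vW_te_j}^2\le2Ne^{-N\eta^2/2}.
\]
It follows that $1/(2\alpha)\le2k\sqrt{2N}\,e^{-N\eta^2/4}$.
\end{proof}

This restriction concerns the evaluation of the product and not the quality of a matrix approximation. If a linear algorithm applies a matrix $\widetilde A$ that is only moderately close to $A$, one can run it with $\Ot(1)$ bits under the hypotheses of Lemma~\ref{lem:linear} and encode $\widetilde A$.

\section{Comparison with other encodings}\label{sec:comparison}

In this section $\delta$ is fixed.

\paragraph{Semiseparable matrices.}
The circuit of~\cite{ADV} consists of two state preparations and polylogarithmically many further gates, and it has $\alpha=2\sqrt N\norm u\norm v$. This can exceed the norm of the matrix exponentially. For $u_i=2^i$ and $v_i=2^{-i}$ the entries are $2^{-|i-j|}$, so the norm is at most $3$, whereas $\norm u\norm v\ge2^{N-1}$. For general generators the two state preparations already need nearly $N$ gates. With $\Ot(N)$ gates, Corollaries~\ref{cor:classes} and~\ref{cor:few} come within a factor $1+\delta$ of the norm, and they do not require generators. For generators that can be prepared with few gates, the circuit of~\cite{ADV} is much smaller than ours.

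\paragraph{Hierarchical matrices.}
Suppose that each cluster belongs to a bounded number of blocks and that the ranks are small. Then the level-by-level method of~\cite{NKL}, followed by amplification, already comes close to the spectral norm. For these matrices our contribution is a uniform treatment. Corollary~\ref{cor:few} removes both restrictions.

\paragraph{Sparse matrices.}
With $d$ entries per row and column, methods that work at the scale of the spectral norm use about $\sqrt d$ oracle calls per unit of $\norm A$~\cite{Low,BRSL}. For an arbitrary sparse matrix each call costs about $Nd$ gates, which gives about $Nd^{3/2}$ gates in total. Corollaries~\ref{cor:classes} and~\ref{cor:few} give $\Ot(Nd)$. They do not contradict the known query lower bounds, because our circuits contain all the entries.

\paragraph{Displacement structure and formulas.}
The decomposition into shifts of~\cite{Wan} pays the $\ell_1$ norm of its coefficients. Compilers for matrix formulas~\cite{SY} derive the subnormalization from those of the subexpressions. In Theorem~\ref{thm:main} the sizes of the subexpressions affect only the working precision. The same holds for the condition number when $A$ is an inverse that can be applied quickly, as in Remark~\ref{rem:inverse}.

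\paragraph{Unitary synthesis.}
Recent results implement an arbitrary unitary with few queries to a Boolean oracle~\cite{OpenAI,NSY,LQ}, or with optimal worst-case gate counts~\cite{Tcount}. These results bound the number of queries, or the cost of the hardest unitary. Theorem~\ref{thm:main} bounds the gate count of each individual matrix by the cost of its own matrix--vector product. When $A$ is real orthogonal we may take $G=B=A$ in Lemma~\ref{lem:shears}, and then a constant number of calls gives $\alpha=1$. This is the case that overlaps with~\cite{NSY}.

\section{Conclusions}\label{sec:concl}

Up to logarithmic factors, block encoding a matrix with subnormalization within a fixed factor $1+\delta$ of its norm is no harder than multiplying it accurately by a vector. For sparse, rank-structured and Toeplitz-like matrices this proves the principle proposed in~\cite{ADV}: in the worst case, the gate count is determined by the number of parameters. The results are asymptotic, and we have not optimized the logarithmic factors or tested the circuits numerically.

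Two questions remain. The first is whether every fast product gives an encoding of the same size with only polylogarithmically many ancillas. Section~\ref{sec:few} proves this for block low-rank matrices, but not for general algorithms. The second is whether the $O(\log(N/\eps))$ calls in Theorem~\ref{thm:main} can be reduced to a constant for matrices that are not unitary.

\end{document}
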